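\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{times,amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\gPLI}{\textit{g}P\L{}I}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{\LARGE\bf Almost Sure Exponential Convergence of Imbalanced Recurrent Gaussian Policies for the Controllable Finite-Horizon LQG Problem}
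\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Imbalance between the layers of a linear network is known to speed up policy optimization under state feedback. We show that under output feedback it also removes traps. We consider the discrete-time, finite-horizon linear quadratic Gaussian (LQG) problem for a time-varying plant with $n$ states and $m$ inputs. The policy is a linear recurrent network with separate weights at each step. It adds Gaussian exploration noise to its action, and it reads the measurement and its previous action. For every plant that is controllable in $\ell$ steps, we prove that a memory of width $n+(\ell-1)m$ suffices for any horizon: from almost every initialization with positive definite imbalance, the plain gradient flow converges exponentially to the exact optimal controller. Every non-optimal critical point with such an imbalance is a strict saddle, and no smaller width $\kappa\ge n$ ensures this for all such plants. Without the sign condition on the imbalance, at every width there is a plant with non-optimal local minima. Our rate constants are not explicit and may depend on the horizon.
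\end{abstract}

\section{Introduction}\label{sec:intro}

Policy optimization designs a controller by running a gradient method on its parameters. For the linear quadratic regulator (LQR) this is known to work despite nonconvexity \cite{fazel,hu}, and recent work asks how the choice of parameters affects convergence. When the gain is written as a linear feedforward network, the gradient flow conserves an \emph{imbalance} between consecutive layers \cite{du}. With one hidden layer, the flow reaches the optimal LQR gain from almost every initialization \cite{automatica}. Wafi, de Oliveira and Sontag \cite{wafi} showed for a scalar continuous-time plant that this formulation satisfies a global Polyak--\L{}ojasiewicz inequality (\gPLI) away from its saddle, with a rate that depends on the imbalance. They proposed extending the theory to noisy dynamics, to deeper factorizations and to control problems beyond the LQR.

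These three directions meet in the linear quadratic Gaussian (LQG) problem. A controller that sees only noisy outputs needs a memory. Unrolled over a horizon $T$, it is a linear network of depth $T$ with an input and an output at every layer. The usual way to exploit imbalance is to show that the weights can move the end-to-end map in every direction, so that gradient dominance is inherited from the original cost \cite{min,zhang}. That is impossible here. A controller with fixed memory has $O(T)$ weights, whereas its input--output map has order $T^2$ entries. The network has to learn what to remember.

Most of what is known about the LQG landscape concerns the time-invariant, infinite-horizon problem. There, minimal critical points of full order are optimal, while non-minimal ones can be saddles with zero Hessian \cite{tang}. Many such saddles can be left by randomizing the hidden dynamics of the controller \cite{escape}, and Zheng and Tang recently ruled out spurious local minima at full order \cite{zhengtang}. These results do not give convergence of the plain gradient flow. Convergence results use other formulations: a regularizer for output estimation \cite{umenberger}, a search over transfer functions \cite{li}, or a window of past data, which yields approximate stationarity \cite{sadamoto} or approximate optimality over a restricted class \cite{fallah}. On a finite horizon, global convergence is known for policies that store the whole output history \cite{furieri}.

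In this paper we treat the finite-horizon problem with a memory whose width does not grow with the horizon. We use a recurrent Gaussian policy that is fed its previous action, and we start with positive definite imbalance. For every plant that is controllable in $\ell$ steps, and width at least $n+(\ell-1)m$, we prove that almost every such solution converges exponentially to the optimal controller. The plant may be multivariable, time-varying and unstable, and it need not be generic or observable. To our knowledge, no global convergence result was available for finite-horizon LQG with a learned memory of fixed width. We also show that the conclusion of \cite{zhengtang} fails in our setting at every width, and that positive imbalance restores it.

Section~\ref{sec:framework} fixes the terminology and shows the mechanism on a network with five weights. Section~\ref{sec:lqg} states the problem and the convergence results. Section~\ref{sec:sharp} gives examples that show the role of the width and of the imbalance, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

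\section{Theoretical Framework}\label{sec:framework}

\subsection{Preliminaries}

Let $\cL$ be a polynomial on a Euclidean space with minimum value $\underline{\cL}$, and let $\theta:=\cL-\underline{\cL}$ be the optimality gap. We write $\phi(\tau,k_0)$ for the solution of
\begin{equation}\label{eq:flow}
\frac{dk}{d\tau}=-\nabla\cL(k),\qquad k(0)=k_0 .
\end{equation}
The letter $t$ is reserved for the time of the plant. ``Almost every'' and $\vol$ refer to Lebesgue measure.

\begin{definition}
The cost satisfies a \gPLI{} on a set $\mathcal X$ if there is $\mu>0$ with $\|\nabla\cL\|^2\ge\mu\theta$ on $\mathcal X$. A critical point is \emph{spurious} if $\theta>0$ there. It is a \emph{strict saddle} if the Hessian has a negative eigenvalue.
\end{definition}

While a solution stays in such a set $\mathcal X$, its gap decays at least as fast as $e^{-\mu\tau}$. We use the following standard facts.

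(F1) Near any point $\bar k$ one has $\|\nabla\cL\|\ge c|\cL-\cL(\bar k)|^\alpha$ for some $c>0$ and $\alpha\in(0,1)$. Bounded solutions of \eqref{eq:flow} converge to critical points, and so do bounded gradient descent sequences with step $\eta$ that lower $\cL$ by at least $\frac\eta2\|\nabla\cL\|^2$ at each step \cite{ama}. Local minimizers are Lyapunov stable for \eqref{eq:flow} \cite{ak}.

(F2) For a $C^2$ function with $L$-Lipschitz gradient, gradient descent with step $\eta<1/L$ converges to a strict saddle only from a null set \cite{lee}.

(F3) An unbounded semialgebraic set contains a semialgebraic curve $k(s)$ with $\|k(s)\|=s$ for large $s$. A semialgebraic function of one variable has a convergent Puiseux expansion at infinity \cite{bcr}.

\subsection{Motivating example}

A network reads two independent standard normal variables $y_1,y_2$. Its memory is $\xi_1=g_1y_1$ and then $\xi_2=f\xi_1+g_2y_2$. Its first output $h_1\xi_1$ should be zero, and its second output $h_2\xi_2$ should recall $y_1$. The mean square error is
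\[
\cL=(h_1g_1)^2+(1-h_2fg_1)^2+(h_2g_2)^2,
\]
with minimum $0$. Since $\cL\ge1+2|g_1h_2|(|h_1g_2|-|f|)$, every point with $g_1=h_2=0$ and $|f|<|h_1g_2|$ is a local minimizer with cost $1$. The first memory cell is read but never written, and the second is written but never read.

The flow conserves $h_1^2+f^2-g_1^2$ and $h_2^2-f^2-g_2^2$, which compare the outgoing and incoming weights of each cell. At the trap they have opposite signs. If both are positive then $h_2\ne0$, and a spurious critical point must have $g_1=g_2=f=0$. The Hessian in $(f,g_1)$ then has determinant $-4h_2^2$, so the point is a strict saddle. We now show that positive imbalance has the same effect in closed loop.

\section{The Overparameterized LQG Problem}\label{sec:lqg}

\begin{problem}\label{prob}
Consider the plant
\[
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,
\]
with $x_t\in\RR^n$, $u_t\in\RR^m$ and $y_t\in\RR^p$. The vectors $x_0,w_t,v_t$ are independent centered Gaussians, and $\Cov(v_t)\succ0$. Fix $\sigma>0$, and let $e_t\sim\mathcal N(0,\sigma^2I)$ be independent exploration noises. The policy applies $u_0=e_0$ and, for $1\le t\le T$,
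\begin{equation}\label{eq:policy}
\xi_t=F_t\xi_{t-1}+G_td_t,\qquad u_t=H_t\xi_t+e_t,
\end{equation}
where $d_t:=(u_{t-1},y_t)$. For a given \emph{width} $\kappa\ge n$, the memory $\xi_t$ has dimension
\[
\kappa_t:=\min\{\kappa,\;m(T-t+1)\}.
\]
We set $\kappa_0=\kappa_{T+1}=0$, so $F_1$ and $F_{T+1}$ are empty. Given $Q_t\succeq0$ and $R_t\succ0$, minimize over $k=(F_t,G_t,H_t)_{t=1}^T$ the cost
\[
\cL(k):=\EE\sum_{t=0}^T\big(x_{t+1}^\top Q_{t+1}x_{t+1}+u_t^\top R_tu_t\big).
\]
\end{problem}

The memory shrinks only in the last steps, when fewer than $\kappa$ scalar inputs remain to be chosen. The cost is a polynomial in $k$.

Let $\hat x_t:=\EE[x_t\mid d_1,\dots,d_t]$ be the Kalman estimate and $K_t$ the LQR gain. Among all policies $u_t=\pi_t(d_1,\dots,d_t)+e_t$, linear or not, the best one is $\pi_t=K_t\hat x_t$ \cite{astrom}. It has the form \eqref{eq:policy} with $n$ memory cells, and at most $m(T-t+1)$ remain at step $t$ once the unobservable ones are removed. So $\underline{\cL}$ is the optimal cost over all these policies. The optimal map from data to mean action does not depend on $\sigma$, and every minimizer of $\cL$ realizes it (see the appendix). Switching the exploration off after training therefore leaves exactly the classical LQG controller.

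\begin{definition}[Imbalance]
The incoming and outgoing weights of the memory $\xi_t$ are
\[
E_t:=\begin{bmatrix}F_t&G_t\end{bmatrix},\qquad W_t:=\begin{bmatrix}H_t\\F_{t+1}\end{bmatrix},
\]
and its \emph{imbalance} is $\cC_t:=W_t^\top W_t-E_tE_t^\top$. For $\gamma\in(0,1)$ let
\begin{align*}
\cK_+&:=\{k\mid \cC_t\succ0\text{ for }1\le t\le T\},\\
\cK_\gamma&:=\{k\mid \gamma I\preceq\cC_t\preceq\gamma^{-1}I\text{ for }1\le t\le T\}.
\end{align*}
\end{definition}

For $T=1$ this is the invariant matrix of \cite{wafi} with the opposite sign.

\begin{proposition}\label{prop:basic}
In Problem~\ref{prob}:
\begin{enumerate}
\item each $\cC_t$ is constant along \eqref{eq:flow};
\item if every $W_t$ is injective, scalar rescalings $\xi_t\mapsto s_t\xi_t$ move $k$ into $\cK_+$ without changing the policy;
\item there is $M>0$ such that, for all $k$,
\begin{equation}\label{eq:growth}
\|k\|^2\le M\big(1+\max_t\|\cC_t\|+\theta(k)^{T/(T+1)}\big).
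\end{equation}
\end{enumerate}
In particular, every solution is bounded and converges to a critical point.
\end{proposition}

Since $\kappa_t\le m+\kappa_{t+1}$, almost every $k$ has injective $W_t$. The rescaling is explicit and uses no information about the plant, so it is easy to start in $\cK_+$. Our first theorem needs no controllability and holds at every width $\kappa\ge n$.

\begin{theorem}\label{thm:pli}
In Problem~\ref{prob}:
\begin{enumerate}
\item every local minimizer of $\cL$ that lies in $\cK_+$ is a global minimizer;
\item the set $\cS_\gamma$ of spurious critical points in $\cK_\gamma$ is compact, and $\cL$ satisfies a \gPLI{} on $\cK_\gamma\setminus\mathcal U$ for every open set $\mathcal U\supseteq\cS_\gamma$.
\end{enumerate}
\end{theorem}

The second claim is the counterpart of the main theorem of \cite{wafi}. Away from the saddles, a single exponential rate is valid however large the cost is. This does not yet give convergence to the optimum, because a degenerate saddle can attract an open set. Overparameterization removes that possibility.

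\begin{definition}
The plant is \emph{$\ell$-controllable} if, for $\ell\le t\le T$,
\[
\begin{bmatrix}B_{t-1}&A_{t-1}B_{t-2}&\cdots&A_{t-1}\cdots A_{t-\ell+1}B_{t-\ell}\end{bmatrix}
\]
has rank $n$.
\end{definition}

\begin{theorem}\label{thm:main}
In Problem~\ref{prob}, let the plant be $\ell$-controllable and let
\begin{equation}\label{eq:width}
\kappa\ge n+(\ell-1)m .
\end{equation}
\begin{enumerate}
\item Every spurious critical point in $\cK_+$ is a strict saddle.
\item For almost every $k_0\in\cK_+$, the solution of \eqref{eq:flow} converges to a global minimizer. For each $\gamma$ there is $\mu_\gamma>0$ such that, for almost every $k_0\in\cK_\gamma$,
\[
\theta(\phi(\tau,k_0))\le\theta(k_0)\,e^{-\mu_\gamma(\tau-\tau_0)}\qquad\forall\tau\ge0,
\]
with a finite delay $\tau_0=\tau_0(k_0)$.
\item If $k_0$ is random, with a bounded density whose support is a compact subset of $\cK_+$, then there are $M,c>0$ with
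\[
\EE\,\theta(\phi(\tau,k_0))\le Me^{-c\tau}\qquad\forall\tau\ge0 .
\]
\end{enumerate}
\end{theorem}

The last claim accounts for the time lost near saddles. By Markov's inequality, accuracy $\varepsilon$ is reached with probability at least $1-\delta$ in time $c^{-1}\log(M/(\varepsilon\delta))$.

The idea behind the first claim is as follows. Consider the first step at which the policy would gain from knowing the whole history. Up to that step, the first-order conditions force the memory to be a linear function of $\hat x_t$, and at that step it occupies fewer than $n$ dimensions. Positive imbalance lets each $F_t$ erase at most $m$ dimensions. Under \eqref{eq:width}, an unused channel therefore runs through the last $\ell$ steps. Writing to this channel and reading from it is a second-order change of the weights. It gives the policy access to the last $\ell$ exploration noises, and by controllability one of them is useful.

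A controllable time-invariant pair $(A,B)$ is $n$-controllable by the Cayley--Hamilton theorem, and a generic pair is $\lceil n/m\rceil$-controllable. This gives the following.

\begin{corollary}\label{cor:lti}
For a controllable time-invariant pair $(A,B)$ and any horizon, the conclusions of Theorem~\ref{thm:main} hold when $\kappa\ge n+(n-1)m$. They hold when $\kappa\ge2n-1$ if $m=1$ or, more generally, if the pair is $\lceil n/m\rceil$-controllable.
\end{corollary}

Gradient descent conserves the imbalance only approximately. As in \cite{du,zhang}, the accumulated error can be controlled.

\begin{corollary}\label{cor:gd}
Under the hypotheses of Theorem~\ref{thm:main}, let $\mathcal B\subset\cK_+$ be compact. For every sufficiently small $\eta>0$ and almost every $k_0\in\mathcal B$, the iterates $k_{j+1}=k_j-\eta\nabla\cL(k_j)$ converge to a global minimizer, and $\theta(k_j)$ eventually decays geometrically.
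\end{corollary}

\section{The Role of Width and Imbalance}\label{sec:sharp}

The width \eqref{eq:width} is the exact worst-case threshold for the strict saddle property. The condition $n\le m\ell$ below is needed for any plant to be $\ell$-controllable when $T\ge\ell$.

\begin{theorem}\label{thm:sharp}
Let $n\le m\ell$ and $n\le\kappa<n+(\ell-1)m$. For every $p\ge1$, there is an instance of Problem~\ref{prob} with a time-varying $\ell$-controllable plant that has a spurious critical point in $\cK_+$ with positive semidefinite Hessian.
\end{theorem}

Nor can extra width replace the sign condition in the first claims of Theorems~\ref{thm:pli} and~\ref{thm:main}.

\begin{proposition}\label{prop:traps}
Let $n=m=p=1$ and let $\kappa\ge1$ be arbitrary.
\begin{enumerate}
\item Some instance with a $2\kappa$-controllable plant has a local minimizer that is not global. The flow fails to approach $\underline{\cL}$ from a neighborhood of that point.
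\item Some instance with a $2$-controllable plant has a spurious critical point with zero Hessian.
\end{enumerate}
\end{proposition}

Imbalance also matters for the rate. Take $T=n=m=p=\kappa=1$, $Q_t=0$, $C_1=0$ and $R_1=\sigma=\Cov(v_1)=1$. Then $\theta=H_1^2\|G_1\|^2$. If $\cC_1=0$, the variable $\rho=H_1^2$ obeys $\dot\rho=-4\rho^2$, so $\theta=\rho^2$ decays only like $\tau^{-2}$.

\section{Conclusion and Future Work}\label{sec:conclusion}

For every $\ell$-controllable finite-horizon LQG problem, a recurrent Gaussian policy of width $n+(\ell-1)m$ learns the optimal controller by gradient flow. It does so exponentially fast from almost every positively imbalanced initialization. Imbalance excludes spurious local minima, and the extra $(\ell-1)m$ cells make the remaining saddles strict.

Several questions remain. Our rates come from compactness, and we do not know how they scale with $T$. We assume exact gradients and $\sigma>0$, and we do not treat weights shared across time. Finally, Theorem~\ref{thm:sharp} concerns the Hessian. It does not decide whether almost sure convergence can fail in $\cK_+$ when $n\le\kappa<n+(\ell-1)m$.

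\appendix

\section{Proofs}

The constants $c,M>0$ may change from line to line. Identities between random vectors hold almost surely. We write $X\perp Y$ for $\EE[XY^\top]=0$.

\subsection*{A formula for the gap}

We recall the classical LQG identities \cite{astrom}. The Kalman filter starts at $\hat x_0=0$ and satisfies
\begin{equation}\label{eq:kalman}
\begin{aligned}
\hat x_{t+1}&=A_t\hat x_t+B_tu_t+L_{t+1}\nu_{t+1},\\
y_{t+1}&=C_{t+1}(A_t\hat x_t+B_tu_t)+\nu_{t+1}.
\end{aligned}
\end{equation}
The gains $L_t$ and the innovations $\nu_t$ do not depend on the policy. The vectors $e_0,\nu_1,e_1,\nu_2,\dots$ are independent and have nonsingular covariances. Completing squares with the Riccati equation gives
\begin{equation}\label{eq:gap}
\theta(k)=\sum_{t=1}^T\EE\,\|H_t\xi_t-K_t\hat x_t\|^2_{\bar R_t},
\end{equation}
where the matrices $\bar R_t\succeq R_t$ do not depend on $k$.

Put $z_t:=(d_1,\dots,d_t)$, $z:=z_T$, and $F_{t,s}:=F_t\cdots F_{s+1}$, with $F_{t,t}=I$. Starting from empty $\cR_0$ and $\cO_{T+1}$, define
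\[
\cR_t:=\begin{bmatrix}F_t\cR_{t-1}&G_t\end{bmatrix},\qquad
\cO_t:=\begin{bmatrix}H_t\\ \cO_{t+1}F_{t+1}\end{bmatrix}.
\]
Then $\xi_t=\cR_tz_t$. On $\cK_+$ every $W_t$ is injective, and hence so is every $\cO_t$, by backward induction.

The mean actions form the vector $\bK z$, where $\bK=\bK(k)$ is block lower triangular with blocks $\bK_{t,s}=H_tF_{t,s}G_s$. By \eqref{eq:kalman}, the vectors $K_t\hat x_t$ form $\bK^*z$ for a fixed block lower triangular $\bK^*$. Let $\Delta:=\bK-\bK^*$, and let $\omega$ have blocks $\omega_t:=(e_{t-1},\nu_t)$. Solving \eqref{eq:policy} and \eqref{eq:kalman} for the noises gives
\[
\omega=(\Lambda-\iota\Delta)z .
\]
Here $\Lambda$ is a fixed unit lower triangular matrix, and $\iota$ places block $t<T$ in the position of $e_t$ and discards block $T$. The matrix $\Lambda-\iota\Delta$ is unit lower triangular, so $\Cov(z)\succ0$. By \eqref{eq:gap},
\begin{equation}\label{eq:Gamma}
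c\|\Gamma\|^2\le\theta\le M\|\Gamma\|^2,\qquad\Gamma:=\Delta(\Lambda-\iota\Delta)^{-1}.
\end{equation}
Thus $\theta=0$ exactly when $\Delta=0$, and $\theta\ge c\|\Delta\|^2$ on bounded sets.

\subsection*{Proof of Proposition~\ref{prop:basic}}

\textbf{Claim 1.} The cost is unchanged by $(E_t,W_t)\mapsto(e^{X}E_t,W_te^{-X})$ for any square matrix $X$. Differentiating at $X=0$ gives $(\nabla_{E_t}\cL)E_t^\top=W_t^\top\nabla_{W_t}\cL$. Adding this identity to its transpose shows that $\dot\cC_t=0$.

\textbf{Claim 2.} Take $\lambda>1$ with $\lambda\sigma_{\min}(W_t)>\|E_t\|$ for all $t$, and let $s_t:=\prod_{j=t+1}^{T+1}\lambda^{-j}$. The rescaling multiplies $F_t$ by $\lambda^t$, $G_t$ by $s_t\le1$, and $H_t$ by $s_t^{-1}\ge\lambda^{T+1}$. The new imbalance is at least $\lambda^{2t}\big(\lambda^2\sigma_{\min}(W_t)^2-\|E_t\|^2\big)I\succ0$.

\textbf{Claim 3.} We first show that $k=0$ if $\bK=0$ and all $\cC_t=0$. This is an instance of a standard property of moment maps \cite{king}, and we prove it directly. Let $\Pi_t$ be the orthogonal projection onto $\range\cR_t$, and let $\Pi_t^\perp=I-\Pi_t$. Then $H_t\Pi_t=0$, $\Pi_t^\perp G_t=0$ and $\Pi_t^\perp F_t\Pi_{t-1}=0$. With $X_t:=tI-(T+1)\Pi_t^\perp$, it follows that
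\begin{gather*}
X_tG_t=tG_t,\qquad H_tX_t=-(T+1-t)H_t,\\
X_tF_t-F_tX_{t-1}=F_t+(T+1)\Pi_tF_t\Pi_{t-1}^\perp .
\end{gather*}
Therefore
\begin{align*}
0=-\sum_t\tr(X_t\cC_t)=\sum_t\big(&\langle X_tF_t-F_tX_{t-1},F_t\rangle\\
+\langle X_tG_t,G_t\rangle&-\langle H_tX_t,H_t\rangle\big)\ge\|k\|^2 .
\end{align*}
The continuous function
\[
\max_t\|\cC_t\|+\max_{s\le t}\|\bK_{t,s}\|^{2/(t-s+2)}
\]
is thus positive for $k\neq0$. It is homogeneous of degree two, so it is at least $c\|k\|^2$.

The definition of $\Gamma$ gives $\Delta=\sum_{j\ge0}(-\Gamma\iota)^j\Gamma\Lambda$, where $\Gamma\iota$ is strictly block lower triangular. Only the terms with $j\le t-s$ contribute to block $(t,s)$. By \eqref{eq:Gamma}, $\|\bK_{t,s}\|^2\le M(1+\theta)^{t-s+1}$. Since $t-s+1\le T$, this proves \eqref{eq:growth}. The final assertion follows from Claim 1, \eqref{eq:growth} and (F1). \qed

\subsection*{Two lemmas on critical points}

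By \eqref{eq:policy} and \eqref{eq:kalman}, the terms $t,\dots,T$ of \eqref{eq:gap} depend on the past only through $\hat x_t$ and $W_t\xi_t$. Let $U_t(\hat x,o)$ be their expected sum when the recursion is started from arbitrary values $\hat x_t=\hat x$ and $W_t\xi_t=o=(a,b)$. Explicitly, $U_{T+1}=0$ and
\begin{align}\label{eq:bellman}
U_t(\hat x,(a,b))={}&\|a-K_t\hat x\|^2_{\bar R_t}\\
&+\EE\,U_{t+1}\big(\hat x_{t+1},W_{t+1}(b+G_{t+1}d_{t+1})\big),\nonumber
\end{align}
where $u_t=a+e_t$. The function $U_t$ involves only the weights $G_j,W_j$ with $j>t$. It equals a constant plus the cost of the noise-free recursion, which is a positive semidefinite quadratic form. Define the \emph{residual}
\[
r_t:=\tfrac12\nabla_oU_t(\hat x_t,W_t\xi_t)=P_tW_t\xi_t-Y_t\hat x_t ,
\]
where $P_t$ and $-Y_t$ are blocks of that form. It is a linear function of $z_t$.

When $\hat x=0$, the noise-free cost vanishes only if $a=0$ and $\cO_{t+1}b=0$. Hence $P_t\succ0$ on $\cK_+$. The earlier terms of \eqref{eq:gap}, and the vectors $\hat x_t,\xi_{t-1},d_t$, do not depend on $G_t$ or $W_t$. Consequently
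\begin{equation}\label{eq:grad}
\nabla_{W_t}\cL=2\,\EE[r_t\xi_t^\top],\qquad
\nabla_{G_t}\cL=2\,W_t^\top\EE[r_td_t^\top].
\end{equation}

\begin{lemma}\label{lem:first}
At a spurious critical point in $\cK_+$, there are a step $t$ and matrices $D,N_1,\dots,N_t$ such that:
\begin{enumerate}
\item[(i)] $r_t=D\hat x_t$, and $r_t$ is not zero;
\item[(ii)] $\xi_s=N_s\hat x_s$ and $\kappa_s=\kappa$ for $1\le s\le t$, and $N_s$ is injective whenever $\rank\cR_s\ge n$;
\item[(iii)] $\rank\cR_t<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that all residuals vanish. We show by backward induction that all block rows of $\Delta$ vanish. If those after row $t$ do, then the terms of \eqref{eq:gap} after $t$ vanish for every data sequence, whatever input is applied at step $t$. Hence
\[
U_t(\hat x_t,(a,F_{t+1}\xi_t))=\|a-K_t\hat x_t\|^2_{\bar R_t}\qquad\text{for all }a.
\]
The $a$-component of $r_t$ is then $\bar R_t(\Delta z)_t$. Since $\Cov(z)\succ0$, row $t$ vanishes too. So $\theta=0$, a contradiction.

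Let $t$ be the first step with $r_t\ne0$, and let $1\le s\le t$. If $s>1$, then by \eqref{eq:bellman} the $b$-component of $r_{s-1}=0$ is $\EE[W_s^\top r_s\mid z_{s-1}]$. So $W_s^\top r_s\perp z_{s-1}$, and for $s=1$ this holds trivially. By \eqref{eq:grad}, also $W_s^\top r_s\perp d_s$. Being a linear function of $z_s$, the vector $W_s^\top r_s$ is zero. This gives $\xi_s=N_s\hat x_s$ with
\[
N_s=(W_s^\top P_sW_s)^{-1}W_s^\top Y_s,
\]
and (i) follows. Moreover $\rank N_s\ge\rank\Cov(\xi_s)=\rank\cR_s$, which proves the injectivity claim.

Since $W_t$ is injective, $W_t^\top r_t=0$ and $r_t\neq0$, the matrix $W_t$ is not square. Hence $\kappa<m(T-t+1)$, which completes (ii). Finally, if $\rank\cR_t\ge n$, then $\hat x_t$ and $r_t$ are linear functions of $\xi_t$. But $r_t\perp\xi_t$ by \eqref{eq:grad}, so $r_t=0$. This proves (iii).
\end{proof}

The next lemma uses a Hessian block with a zero diagonal entry, as is done for time-invariant controllers in \cite{tang,escape}.

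\begin{lemma}\label{lem:second}
Let $k$ be a critical point with positive semidefinite Hessian, and let $1\le s\le t$. If some vector $q$ satisfies $q^\top\cR_t=0$ and $q^\top F_{t,s}\ne0$, then $r_t\perp\zeta_s$, where $\zeta_s:=(\xi_{s-1},d_s)$.
\end{lemma}

\begin{proof}
Fix a vector $o$. Adding a multiple of $oq^\top$ to $W_t$ does not change $W_t\cR_t$, so it changes neither $\bK$ nor $\cL$. The Hessian form vanishes in this direction. Since the Hessian is semidefinite, the direction lies in its kernel. By \eqref{eq:grad}, this means that
\[
\tfrac12\langle\nabla_{W_t}\cL,oq^\top\rangle=q^\top\cR_t\,\EE[z_tr_t^\top]\,o,
\]
as a function of the weights, has zero derivative at $k$. Differentiate along $E_s+\varepsilon X$. Because $q^\top\cR_t=0$ at $k$, only the derivative of $\cR_t$ contributes, and we get
\[
q^\top F_{t,s}X\,\EE[\zeta_sr_t^\top]\,o=0 .
\]
The matrix $X$ and the vector $o$ are arbitrary, so the claim follows.
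\end{proof}

\subsection*{Proof of Theorem~\ref{thm:pli}}

\textbf{Claim 1.} Let $k\in\cK_+$ be a spurious local minimizer, and take $t$ from Lemma~\ref{lem:first}. Let $s_0<t$ be the last step with $\rank\cR_{s_0}\ge n$, or $s_0=0$ if there is none. In both cases $\hat x_{s_0}$ is a linear function of $\xi_{s_0}$. For $s_0<s\le t$, choose a unit vector $q_s$ with $q_s^\top\cR_s=0$. This is possible because $\kappa\ge n$.

Following an idea of \cite{escape}, we perturb the unused dynamics. Replace $F_s$ by $F_s+\varepsilon q_sq_{s-1}^\top$ for $s_0+1<s\le t$. This leaves every $\cR_j$, every closed-loop signal, the residual $r_t$ and the cost unchanged. For small $\varepsilon$, the new point is therefore still a local minimizer.

For $s_0<s\le t$, the row $q_t^\top F_{t,s}$ is now a polynomial in $\varepsilon$ with leading coefficient $q_s^\top$. So these rows are all nonzero for small $\varepsilon\ne0$. Lemma~\ref{lem:second} gives $r_t\perp(\xi_{s_0},d_{s_0+1},\dots,d_t)$. By \eqref{eq:kalman}, $r_t=D\hat x_t$ is a linear function of these vectors. Hence $r_t=0$, a contradiction.

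\textbf{Claim 2, near the optimum.} Let $k^*\in\cK_+$ be a global minimizer. Choose fixed matrices $Z_t$ such that the columns of $V_t:=\cR_tZ_t$ form a basis of $\range\cR_t$ at $k^*$. There are then fixed matrices $\bar F_t,\bar G_t,\bar H_t$ for which the defects
\begin{gather*}
\delta^F_t:=F_tV_{t-1}-V_t\bar F_t,\qquad \delta^G_t:=G_t-V_t\bar G_t,\\
\delta^H_t:=H_tV_t-\bar H_t
\end{gather*}
vanish at $k^*$. In particular, $\bK^*_{t,s}=\bar H_t\bar F_t\cdots\bar F_{s+1}\bar G_s$.

Now let $k$ vary near $k^*$. The matrices $\cO_t\cR_t$, $\cO_tF_t\cR_{t-1}$, $\cO_tG_t$ and $H_t\cR_t$ are submatrices of $\bK$. So $\cO_t\delta_t^F$, $\cO_t\delta_t^G$ and $\delta_t^H$ are fixed affine functions of $\bK$ that vanish at $\bK^*$. Near $k^*$, both $\cO_t$ and $V_t$ have bounded left inverses. All three defects are therefore $O(\|\Delta\|)$. With $V_t^+$ the left inverse of $V_t$, define $k'$ by
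\begin{gather*}
F_t'=F_t-\delta_t^FV_{t-1}^+,\qquad G_t'=G_t-\delta_t^G,\\
H_t'=H_t-\delta_t^HV_t^+ .
\end{gather*}
Then $F_t'V_{t-1}=V_t\bar F_t$, $G_t'=V_t\bar G_t$ and $H_t'V_t=\bar H_t$, where $V_t$ is still evaluated at $k$. Hence $\bK(k')=\bK^*$, so $k'$ is a global minimizer. By \eqref{eq:Gamma}, $\|k-k'\|\le M\sqrt{\theta(k)}$.

Such quadratic growth implies a local P\L{} inequality \cite{rb}. Indeed, Taylor expansion at $k'$ gives
\[
\langle\nabla\cL(k),k-k'\rangle=2\theta(k)+O(\theta(k)^{3/2})\ge\theta(k)
\]
near $k^*$, so $\|\nabla\cL\|^2\ge\theta/M^2$ there. By \eqref{eq:growth}, the sublevel sets of $\theta$ in $\cK_\gamma$ are compact. A finite covering of the minimizers in $\cK_\gamma$ yields $a_\gamma,\mu_\gamma>0$ with
\begin{equation}\label{eq:localPL}
\|\nabla\cL\|^2\ge\mu_\gamma\theta\quad\text{on }\cK_\gamma\cap\{\theta\le a_\gamma\}.
\end{equation}

\textbf{Claim 2, at infinity.} The set
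\[
\mathcal A:=\{k\in\cK_\gamma\mid\|\nabla\cL(k)\|^2\le\theta(k)\}
\]
is closed and semialgebraic. Suppose it is unbounded, and take a curve $k(s)$ in it as in (F3). Its derivative is bounded as $s\to\infty$. Also $\theta(k(s))\sim cs^\beta$, and $\beta>2$ by \eqref{eq:growth}. Differentiating the expansion gives $\|\nabla\cL(k(s))\|\ge cs^{\beta-1}$. Hence $\|\nabla\cL\|^2/\theta\to\infty$ along the curve, a contradiction.

So $\mathcal A$ is compact. By \eqref{eq:localPL}, $\cS_\gamma$ is the set of critical points in $\mathcal A\cap\{\theta\ge a_\gamma\}$, and is compact. On the compact set $(\mathcal A\cap\{\theta\ge a_\gamma\})\setminus\mathcal U$, the ratio $\|\nabla\cL\|^2/\theta$ is continuous and positive. Together with \eqref{eq:localPL} and the definition of $\mathcal A$, this proves the \gPLI. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

\textbf{Claim 1.} Suppose that a spurious critical point in $\cK_+$ has positive semidefinite Hessian, and take $t$ from Lemma~\ref{lem:first}. For $2\le j\le t$, injectivity of $W_{j-1}$ gives $\dim\ker F_j\le m$. For $\max\{1,t-\ell+1\}\le s\le t$, it follows that
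\[
\rank F_{t,s}\ge\kappa-(\ell-1)m\ge n>\rank\cR_t .
\]
So $\range F_{t,s}\not\subseteq\range\cR_t$, and Lemma~\ref{lem:second} gives $r_t\perp\zeta_s$ for all these $s$. If $t\le\ell$, then $r_t\perp z_t$, so $r_t=0$, a contradiction.

Let $t>\ell$. The noise $e_j=u_j-H_j\xi_j$ is a linear function of $\zeta_{j+1}$. Thus $r_t\perp e_j$ for $t-\ell\le j<t$. By Lemma~\ref{lem:first}(ii), for these $j$,
\[
\hat x_{j+1}=\tilde A_j\hat x_j+B_je_j+L_{j+1}\nu_{j+1},
\]
where $\tilde A_j:=A_j+B_jH_jN_j$. Independence of the noises gives
\[
0=\EE[r_te_j^\top]=\sigma^2D\tilde A_{t-1}\cdots\tilde A_{j+1}B_j .
\]
For $j=t-1$ this says $DB_{t-1}=0$, so $D\tilde A_{t-1}=DA_{t-1}$. Continuing downward, we get $DA_{t-1}\cdots A_{j+1}B_j=0$ for $t-\ell\le j<t$. By $\ell$-controllability, $D=0$. This contradicts Lemma~\ref{lem:first}(i).

\textbf{Claims 2 and 3.} Fix $\gamma$ and $\bar\theta>0$. The set $\Omega:=\cK_\gamma\cap\{\theta\le\bar\theta\}$ is compact and forward invariant. We show in three steps that, for every $a>0$,
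\[
\psi_a(\tau):=\vol\{k\in\Omega\mid\theta(\phi(\tau,k))>a\}
\]
decays exponentially in $\tau$.

\emph{Step 1: one saddle.} We use the cone argument of stable manifold theory. Let $\Xi$ be the Hessian at a strict saddle. Let $\Pi$ be the orthogonal projection onto the span of its eigenvectors with negative eigenvalues, and let $-\lambda$ be the largest of these eigenvalues. Take an open ball around the saddle on which $\|\nabla^2\cL-\Xi\|\le\lambda/4$.

If $h$ is the difference of two solutions in this ball, then $\dot h=-(\Xi+\mathcal E)h$ with $\|\mathcal E\|\le\lambda/4$. So $\chi:=\|\Pi h\|^2-\|h-\Pi h\|^2$ satisfies
\[
\dot\chi\ge2\lambda\|\Pi h\|^2-\tfrac\lambda2\|h\|^2\ge\lambda\chi .
\]
If $h(0)\in\range\Pi$, we get $\|h(\tau)\|^2\ge e^{\lambda\tau}\|h(0)\|^2$. Consider the set of points whose solutions stay in the ball during $[0,\tau]$. It meets each translate of $\range\Pi$ in a set of diameter at most $Me^{-\lambda\tau/2}$. By Fubini's theorem, its volume is at most $Me^{-\lambda\tau/2}$.

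\emph{Step 2: one level.} By Claim 1 and Theorem~\ref{thm:pli}, finitely many such balls cover $\cS_\gamma$. Choose $\rho>0$ so that the closed $2\rho$-ball around any point of $\cS_\gamma$ lies in one of them.

Fix $a>0$. By (F1) and compactness, $\|\nabla\cL\|\ge c|\theta-a|^\alpha$ on the band $\Omega\cap\{|\theta-a|\le\varepsilon\}$, for some $c>0$, some $\alpha<1$ and all small $\varepsilon$. An arc of a solution inside the band has length at most
\[
\int_{-\varepsilon}^{\varepsilon}\frac{ds}{c|s|^\alpha}.
\]
Choose $\varepsilon<a$ so that this is at most $\rho$. If such an arc comes within $\rho$ of $\cS_\gamma$, it lies in one of the balls. Otherwise it lies in a fixed compact set without critical points, so its duration is bounded by a constant. Let $\mathcal Z_\tau$ be the set of points whose solutions stay in the band during $[0,\tau]$. Step 1 now gives $\vol\mathcal Z_\tau\le Me^{-c\tau}$.

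\emph{Step 3: all levels.} Let $L>0$ bound $|\tr\nabla^2\cL|$ on $\Omega$. By Liouville's formula, the injective map $\phi(s,\cdot)$ has Jacobian at least $e^{-Ls}$ on $\Omega$. If the gap exceeds $a-\varepsilon$ at time $s+\tau$, then at time $s$ either the gap exceeds $a+\varepsilon$ or the solution is in $\mathcal Z_\tau$. Hence
\[
\psi_{a-\varepsilon}(s+\tau)\le\psi_{a+\varepsilon}(s)+Me^{Ls-c\tau}.
\]
Taking $s=c\tau/(2L)$ shows that $\psi_{a-\varepsilon}$ decays exponentially if $\psi_{a+\varepsilon}$ does. The levels with exponential decay form a half-line that contains $\bar\theta$. If its infimum were some $a>0$, then $a-\varepsilon$ would belong to it, which is absurd. So every $\psi_a$ with $a>0$ decays exponentially.

Take $a=a_\gamma$. Almost every solution in $\Omega$ reaches $\{\theta\le a_\gamma\}$ at a finite time $\tau_0$. From then on \eqref{eq:localPL} applies, and the limit given by Proposition~\ref{prop:basic} is a global minimizer. Taking countable unions over $\bar\theta$ and $\gamma$ proves Claim 2. For Claim 3, choose $\Omega$ to contain the support of the density. Then
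\[
\EE\,\theta(\phi(2\tau,k_0))\le M\psi_{a_\gamma}(\tau)+a_\gamma e^{-\mu_\gamma\tau},
\]
and both terms decay exponentially. \qed

\subsection*{Proof of Corollary~\ref{cor:gd}}

Choose $\gamma<1/2$ and $\bar\theta$ with $\mathcal B\subseteq\cK_{2\gamma}\cap\{\theta\le\bar\theta\}$, and let $\Omega:=\cK_\gamma\cap\{\theta\le\bar\theta\}$. For small $\eta$, every step taken from the compact set $\Omega$ lowers $\theta$ by at least $\frac\eta2\|\nabla\cL\|^2$.

The map $\cC_t$ is quadratic, and its derivative along $\nabla\cL$ is zero. One step therefore changes it by at most $\eta^2\|\nabla\cL\|^2$. The total change is at most $2\eta\bar\theta$, which is below $\gamma$ for small $\eta$. By induction the iterates stay in $\Omega$, and by (F1) they converge to a critical point.

Multiply $\cL$ by a smooth compactly supported cutoff that equals one near $\Omega$. This does not affect the iterates, and (F2) now applies for small $\eta$. By Theorem~\ref{thm:main}, the limit is optimal for almost every $k_0$. Finally, \eqref{eq:localPL} gives $\theta(k_{j+1})\le(1-\eta\mu_\gamma/2)\theta(k_j)$ for large $j$. \qed

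\subsection*{Proof of Theorem~\ref{thm:sharp}}

\textbf{The instance.} Let $T=2\ell+\kappa$, so that $\kappa_t=\kappa$ for $1\le t\le2\ell$. Number the scalar inputs in order, so that $u_t=(u^{(mt+1)},\dots,u^{(mt+m)})$. Take $A_t=I$, $C_t=0$, $x_0=0$, $w_t=0$ and $\Cov(v_t)=I$. For $1\le i\le n$, let $B_t$ add $u^{(j)}$ to the $i$th state when $j\equiv i\pmod{m\ell}$. The other inputs have no effect. This plant is $\ell$-controllable.

Take $R_t=I$, $Q_{2\ell}=\diag(\varepsilon,1,\dots,1)$, and $Q_t=0$ otherwise. The cost is
\[
\cL_\varepsilon=\cL_0+\varepsilon\,\EE\big(u^{(1)}+u^{(m\ell+1)}\big)^2 .
\]
For $\varepsilon=0$, the optimal policy gives $u^{(m\ell+i)}$ the mean $-u^{(i)}/2$ for $2\le i\le n$, and gives all other inputs mean zero. For $\varepsilon>0$ this policy is not optimal, since giving $u^{(m\ell+1)}$ the mean $-\varepsilon u^{(1)}/(1+\varepsilon)$ lowers the cost.

\textbf{A local estimate.} Let $k^0$ be any minimizer of $\cL_0$. For $k$ near $k^0$, put $\Delta=\bK(k)-\bK(k^0)$. Let $h^\top$ be the first row of $H_\ell$ and $g$ the first column of $G_1$. The corresponding row and column of $\bK(k^0)$ are zero, so
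\begin{equation}\label{eq:rowcol}
h^\top\cR_\ell=O(\|\Delta\|),\qquad\cO_1g=O(\|\Delta\|).
\end{equation}
The vector $\EE[z_\ell u^{(1)}]$ is a polynomial in $\Delta$. At $\Delta=0$ it is $\sigma^2$ times the first unit vector. Hence
\[
\EE[u^{(1)}h^\top\xi_\ell]=\sigma^2h^\top F_{\ell,1}g+O(\|\Delta\|^2).
\]
Expanding the square in $\cL_\varepsilon$ gives
\begin{align}\label{eq:expand}
\cL_\varepsilon(k)-\cL_\varepsilon(k^0)={}&\cL_0(k)-\cL_0(k^0)\\
&+2\varepsilon\sigma^2h^\top F_{\ell,1}g+\varepsilon\,O(\|\Delta\|^2).\nonumber
\end{align}
By \eqref{eq:Gamma}, $\cL_0(k)-\cL_0(k^0)$ lies between $c\|\Delta\|^2$ and $M\|\Delta\|^2$. None of these constants depends on $\varepsilon$.

\textbf{The critical point.} We choose $k^0$ so that each memory cell holds the planned mean of one future scalar input. The cells of $\xi_t$ are indexed by a set $I_t$ of size $\kappa_t$. Let $I_1$ consist of $m\ell+2,\dots,m\ell+n$ and of $\kappa-n+1$ indices from $\{m+1,\dots,m\ell\}$. This is possible because $\kappa<n+(\ell-1)m$. To obtain $I_{t+1}$, delete from $I_t$ the indices that belong to $u_t$, and fill up with indices of later inputs other than $m\ell+1$. The choice of $T$ and of $\kappa_t$ leaves enough indices.

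Let $H_t$ output the deleted cells, and let $F_{t+1}$ copy the others. For $2\le i\le n$, let $G_t$ add $-u^{(i)}/2$ to cell $m\ell+i$ when $u^{(i)}$ is a component of $u_{t-1}$. All other entries are zero. Then $k^0$ minimizes $\cL_0$ and every $W_t$ is injective. At $k^0$ we have $h=0$, and both $\range F_{\ell,1}$ and $\range\cR_\ell$ are spanned by the cells $m\ell+2,\dots,m\ell+n$. Thus $F_{\ell,1}=\cR_\ell Z$ at $k^0$, for some matrix $Z$. These properties survive the rescaling of Proposition~\ref{prop:basic}, so we may assume $k^0\in\cK_+$.

Let $\rho=\|k-k^0\|$, so that $\|\Delta\|=O(\rho)$. Since $\cO_1$ is injective, \eqref{eq:rowcol} gives $g=O(\|\Delta\|)$. Also
\[
h^\top F_{\ell,1}=h^\top\cR_\ell Z+h^\top(F_{\ell,1}-\cR_\ell Z)=O(\|\Delta\|+\rho^2).
\]
For small $\varepsilon>0$, \eqref{eq:expand} now gives $\cL_\varepsilon(k)\ge\cL_\varepsilon(k^0)-M\rho^3$ near $k^0$. So $k^0$ is a critical point with positive semidefinite Hessian, and we saw that it is not optimal. \qed

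\subsection*{Proof of Proposition~\ref{prop:traps}}

Use the previous instance with $n=m=p=1$. The minimizers of $\cL_0$ are now the points with $\bK=0$. The derivation of \eqref{eq:rowcol} and \eqref{eq:expand} did not use the upper bound on $\kappa$.

\textbf{Claim 1.} Take $\ell=2\kappa$, and define $k^0$ as follows. For $t\le\kappa$, let $H_t$ read cell $t$. For $\kappa<t\le2\kappa$, let $G_t$ write $y_t$ to cell $t-\kappa$. Let $F_t=I$ for $2\le t\le2\kappa$, except that $F_{\kappa+1}=0$. All other weights are zero.

Then $\bK(k^0)=0$, $\cO_1$ is injective and $\cR_\ell$ is surjective. By \eqref{eq:rowcol}, both $g$ and $h$ are $O(\|\Delta\|)$ near $k^0$. By \eqref{eq:expand}, $k^0$ is a local minimizer of $\cL_\varepsilon$ for small $\varepsilon>0$, and it is not global. By (F1), solutions that start close to $k^0$ stay in a neighborhood on which $\cL_\varepsilon\ge\cL_\varepsilon(k^0)$.

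\textbf{Claim 2.} Take $\ell=2$, $k^0=0$ and any $\varepsilon>0$. Then $\Delta=O(\|k\|^2)$ and $h^\top F_2g=O(\|k\|^3)$. By \eqref{eq:expand}, $\cL_\varepsilon(k)=\cL_\varepsilon(0)+O(\|k\|^3)$, and the origin is not optimal. \qed

\end{document}
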